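# How Many Clusters Does Support Vector Clustering Find?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support vector clustering trains a Gaussian one-class support vector machine and reports the connected components of the accepted region, so the number of clusters need not be supplied. Much work has made this computation faster, but the number it returns has remained unknown. We determine it when the kernel parameter $\gamma$ grows and the density level $\tau$ set by the trade-off parameter stays fixed. Suppose that a density on the line exceeds $\tau$ on a single interval of length $\ell$, so that there is one true cluster. Under mild regularity conditions, the exact large-sample solution has

$$(\kappa+o(1))\,\ell^{4/3}\gamma^{2/3}\quad\text{clusters},\qquad \kappa=\frac34\Big(\frac{3}{2\pi^2}\Big)^{1/3}\approx0.400 .$$

The density and the level enter only through $\ell$. In every dimension, we bound the decision function inside a true cluster with an explicit constant, which is optimal on the line. We deduce that a spherically symmetric cluster is cut into at least a constant times $\gamma^{2/3}$ shells. On the line, we also prove fragmentation for finite training sets.

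## 1. Introduction

A clustering method is most useful when it can decide for itself how many groups the data contain. Support vector clustering [2] is meant to do so. Its first phase trains a one-class machine [3] with a Gaussian kernel, and its second phase labels the connected components of the region that the machine accepts.

Later research has concentrated on cost. Lee and Lee [4] reduced labeling to the equilibrium points of the decision function. Pham, Le and Dang [1], whose formulation we follow, combined such a reduction with budgeted stochastic gradient descent and bounded the error in the objective. They name automatic discovery of the number of clusters as a main advantage of the approach, and support it by experiments. This leaves open how many clusters the exact optimum has.

The closest statistical result is due to Vert and Vert [5]. They proved that, for a shrinking kernel width, the fitted function converges in $L^2$ to a truncated density, and that lower thresholds give consistent level set estimates. Thomas, Feuillard and Gramfort [6] observed that the original threshold can perform poorly. The limit in [5] equals that threshold throughout every true cluster, so it gives no information on the components. These depend on the sign of the error, which turns out to be smaller than every power of the kernel width.

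The closest analytic results concern the Gaussian channel with amplitude constraint $A$. Abbott and Machta [7] predicted that its optimal input has order $A^{4/3}$ atoms. Firdaus, Barletta and Dytso [8] proved the lower bound by weighted convolution estimates, and our Lemma 3 is in the same spirit. Exact asymptotics appear in [9, 10, 11], and the leading coefficient in [11] is the number $\kappa$ above. Those works treat an atomic measure on the line with no pointwise upper constraint. Here the dual measure is capped by an arbitrary data density, and the cap is attained wherever the measure is positive. Our proofs do not use their results.

The paper makes the following contributions.

- We obtain the exact asymptotic number and spatial distribution of the clusters on the line, for every regular density with one true cluster (Theorem 14). To our knowledge, this is the first such result for support vector clustering.
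- We prove an explicit flatness bound in every dimension (Theorem 7), and derive lower bounds for several true clusters on the line and for radial densities (Theorem 9). The main tool is a pair of conservation laws for a measure in complex space.
- We show that $N$ training points on the line already give at least a constant times $\min\{\gamma^{2/3},N/\log N\}$ clusters, provided that a kernel width contains enough data (Theorem 15).

Section 2 sets up the problem. Section 3 studies the size of the decision function, and Section 4 counts the clusters. Proofs are collected in the appendices.

## 2. The large margin one-class machine and its scaling

Let $\phi$ be the feature map of $K(\xi,\xi')=e^{-\gamma|\xi-\xi'|^2}$ on $\mathbb R^d$. For a probability measure $Q$, consider

$$\min_{\mathbf w}\ \frac12\|\mathbf w\|^2+C\int\max\{0,1-\mathbf w^{\mathsf T}\phi(\xi)\}\,dQ(\xi).\tag{1}$$

When $Q$ is the empirical measure of $N$ points, this is the problem of [1]. The decision function is $f=\mathbf w^{\mathsf T}\phi-1$, where $\mathbf w$ is the unique minimizer. A *cluster* is a connected component of $\{f\ge0\}$.

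Training points are drawn independently from a density $p$. We write $n_{\gamma,N}$ for the resulting number of clusters, and $n_\gamma$ for the number when $dQ=p\,d\xi$. Put

$$\tau=\frac{(\gamma/\pi)^{d/2}}{C}.$$

The *true clusters* are the components of $\{p>\tau\}$. Keeping $\tau$ fixed as $\gamma\to\infty$ is the calibration of [5].

We measure lengths in kernel widths by setting

$$L=\sqrt{2\gamma},\qquad \Lambda=L^{1/3},\qquad u(x)=f(x/L),\qquad G(x)=(2\pi)^{-d/2}e^{-x\cdot x/2}.$$

Let $\nu$ be the image of $(2\pi)^{d/2}CQ$ under $\xi\mapsto L\xi$. The optimality conditions for (1) give a measure $\mu$ such that, with $h=\mu-dx$,

$$u=G*h,\qquad 0\le\mu\le\nu,\qquad \mu=\nu\text{ on }\{u<0\},\qquad \mu=0\text{ on }\{u>0\}.\tag{2}$$

The function $u$ is entire and tends to $-1$ at infinity in $\mathbb R^d$, so its real zero set is null. When $dQ=p\,d\xi$, we may therefore identify $h$ with the function

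$$h=P\,\mathbb 1_{\{u<0\}}-1,\qquad P(x)=p(x/L)/\tau .$$

Below, $A$ and $c$ are positive constants independent of $\gamma$ and $N$, which may change from line to line. We write $z=x+iy$, $z^2=\sum_jz_j^2$ and $u_-=\max\{-u,0\}$.

## 3. Flatness of the decision function

### 3.1. A measure in complex space

Let $\mathcal H$ be the Hilbert space of entire functions with inner product

$$\langle q,r\rangle=(2/\pi)^{d/2}\iint q(z)\overline{r(z)}\,e^{-2|y|^2}\,dx\,dy .$$

Up to multiplication by $e^{z^2/2}$, this is Bargmann's space [12]. It has the reproducing property $q(t)=\langle q,G(\cdot-t)\rangle$ for real $t$; see also [13]. Our main object is the positive measure

$$dm=(2/\pi)^{d/2}|u(z)|^2e^{-2|y|^2}\,dx\,dy .$$

**Lemma 1.** *Every unit ball has $\mu$-mass at most $A$, and $|u(z)|\le Ae^{|y|^2/2}$. If $q$ is entire and $|q(z)|=O(e^{-\varepsilon|x|^2+3|y|^2/4})$ for some $\varepsilon>0$, then*

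$$\int q\,dh=\langle q,u\rangle,\tag{3}$$

*where the right side is an absolutely convergent integral.*

**Lemma 2.** *Let $\lambda\ge1$, and suppose that $|u|\le e^{-\lambda^2/2}$ on the real ball of radius $\lambda^2$ about $x$. Then*

$$|u(x+iy)|\le Ae^{-\lambda^2/2+\lambda|y|}\qquad(|y|\le\lambda),\tag{4}$$

$$|u(x+iy)|^2e^{-2|y|^2}\le Ae^{-\lambda^2/2-(|y|-\lambda/2)^2}\qquad(y\in\mathbb R^d).\tag{5}$$

*If $\psi$ is a Schwartz function whose Fourier transform is supported in $\{|k|\le1-\varepsilon\}$, then*

$$\Big|\int\lambda^d\psi(\lambda(t-x))\,e^{-|t-x|^2/2}\,dh(t)\Big|\le A_\psi\lambda^de^{-\varepsilon^2\lambda^2/2}.\tag{6}$$

**Lemma 3.** *Let $\Omega$ exceed a constant depending only on $d$. Suppose that one of the following holds.*

1. *$\nu\ge dx$ on the ball of radius $\Omega^3$ about $x_0$.*
2. *$d=1$, $0<\varepsilon\le1$, and this ball is covered by finitely many disjoint intervals $B$ with $|B|\le\varepsilon/(15\Omega)$ and $\nu(B)\ge(1+\varepsilon)|B|$.*

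*Then $|u(x_0)|\le e^{-\Omega^2/8}$.*

### 3.2. Analysis of the decay rate

From here through Section 4.2, $dQ=p\,d\xi$ with $p$ bounded, and $\tau$ is fixed. Let $D$ be an open set on which $p$ is locally Lipschitz and $p>\tau$. Let $\rho(\xi)$ be the distance from $\xi$ to the complement of $D$.

We say that nonnegative functions $F_L$ have *rate* $I(\xi)$ at $\xi$ if

$$\liminf_{L\to\infty}\,-\Lambda^{-2}\log F_L(x_L)\ge I(\xi)\quad\text{whenever }x_L/L\to\xi,\tag{7}$$

and the limit equals $I(\xi)$ for at least one such sequence.

By compactness of $\Gamma$-convergence [14, Theorem 8.5], every sequence $L\to\infty$ has a subsequence along which $|u|$ has a rate at every point. The resulting function $I:\mathbb R^d\to[0,\infty]$ is lower semicontinuous. We fix such a subsequence; the conclusions of our theorems do not depend on it. Lemma 3 gives $I>0$ on $D$. Define

$$\omega=\sqrt{2I},\qquad H=\frac{\omega^3}{6\pi},\qquad M(x)=m\{z:|\operatorname{Re}z-x|\le\Lambda\}.$$

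If $0<\omega'<\omega(\xi_0)$, then (7) shows that, for large $L$, Lemma 2 applies with $\lambda=\Lambda\omega'$ whenever $x/L$ lies in a fixed neighborhood of $\xi_0$. We call a quantity *negligible*, and write $\mathrm{neg}$, if it is $O(e^{-T\Lambda^2})$ for every fixed $T$.

Lemma 4 contains the two conservation laws. Lemmas 5 and 6 turn them into restrictions on the slope of $H$.

**Lemma 4.** *Let $x_L/L\to\xi_0\in D$, let $\zeta_L\in\mathbb R^d$ be bounded, and let $\Lambda\le\sigma=o(\Lambda^2)$. Put*

$$W(z)=\exp\big(\zeta_L\cdot(z-x_L)/\Lambda-(z-x_L)^2/\sigma^2\big).$$

*Then*

$$c\int W|u|\,dx\le-\operatorname{Re}\int W\,dm+\mathrm{neg},\tag{8}$$

$$\Big|\int y\,W\,dm\Big|\le\frac AL\int|W|\,dm+\mathrm{neg}.\tag{9}$$

*Moreover, $M$ satisfies (7) everywhere and has rate $I$ at every point of $D$.*

**Lemma 5.** *Let $x_L/L\to\xi_0\in D$ with $I(\xi_0)<\infty$, let $\zeta_L\to\zeta$, and let $\sigma/\Lambda\to\infty$. Suppose that $M(x_L)\ge e^{-\Lambda^2(I(\xi_0)+o(1))}$ and*

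$$M(x)\,e^{\zeta_L\cdot(x-x_L)/\Lambda}\le M(x_L)\,e^{|x-x_L|^2/(2\sigma^2)}\qquad\text{for all }x.\tag{10}$$

*Then $|\zeta|\,\omega(\xi_0)\ge2\pi$. If $d=1$, then $\zeta\omega(\xi_0)/(2\pi)$ is an odd integer.*

**Lemma 6.** *If $\theta$ is smooth and $H-\theta$ has a finite local minimum at $\xi_0\in D$, then $|\nabla\theta(\xi_0)|\ge1$. If $d=1$, then $\theta'(\xi_0)$ is an odd integer.*

**Theorem 7.** *In every dimension, $H\ge\rho$ on $D$. Consequently, uniformly on compact subsets of $D$,*

$$|f(\xi)|\le\exp\Big(-(1-o(1))\big(3\pi\sqrt\gamma\,\rho(\xi)\big)^{2/3}\Big).$$

An error $\varepsilon$ in the objective (1) guarantees only that $f$ is accurate to within $\sqrt{2\varepsilon}$. Theorem 7 shows that this guarantee certifies a sign inside a true cluster only if $\varepsilon\le e^{-c\gamma^{1/3}}$.

## 4. Number of clusters

### 4.1. Lower bounds

Suppose that $d=1$ or that $p$ is radial. In the second case, $u$ is radial by uniqueness. The sign changes of $u$, or of its radial profile, cut the line or half-line into intervals, which we call *cells*.

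**Lemma 8.** *Let $x_L/L\to\xi_0\in D$, with $\xi_0\ne0$ if $d\ge2$, and let $0<\omega'<\omega(\xi_0)$. The cell containing $x_L$, or $|x_L|$ in the radial case, has length at most*

$$\frac{2\pi\beta+o(1)}{\Lambda\omega'}.$$

*Here $\beta=1-\tau/p(\xi_0)$ if $u\ge0$ on the cell, and $\beta=\tau/p(\xi_0)$ otherwise.*

**Theorem 9.** *As $\gamma\to\infty$, the following bounds hold.*

1. *If $d=1$ and the components of $D$ have lengths $\ell_i$, then $\liminf\gamma^{-2/3}n_\gamma\ge\kappa\sum_i\ell_i^{4/3}$.*
2. *If $d\ge2$, $p$ is radial, and $D$ is the ball of radius $R$ about the origin, then $\liminf\gamma^{-2/3}n_\gamma\ge2^{1/3}\kappa R^{4/3}$.*

*Both bounds also hold with $n_\gamma$ replaced by the almost sure value of $\liminf_{N\to\infty}n_{\gamma,N}$.*

In particular, a single spherical Gaussian is split into an unbounded number of concentric shells, in every dimension and at every level $\tau<\max p$.

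### 4.2. The exact count

In this subsection $d=1$ and $D=(a,b)$. In addition to the assumptions of Section 3.2, we require that

$$p\le\tau\text{ outside }[a,b],\qquad |p(\xi)-\tau|\ge c\operatorname{dist}(\xi,\{a,b\})\text{ near }a\text{ and }b.\tag{11}$$

Thus $p$ may cross the level transversally or by a jump. No monotonicity is required.

Lemma 6 allows the slopes $\pm1,\pm3,\dots$. We exclude all but $\pm1$ by a determinant inequality. For strictly increasing tuples $X,S$ of equal length, put

$$\Delta(X,S)=\det\big(G(x_i-s_j)\big),\qquad \Phi=\log\Delta .$$

The Gaussian kernel is strictly totally positive [15], so $\Delta>0$. We identify a finite set with its increasing tuple.

**Lemma 10.** *(i) For increasing tuples $U,U',T,T'$ of equal length, there is a doubly stochastic matrix $\Pi$ such that*

$$\Phi(U',T')-\Phi(U,T')-\Phi(U',T)+\Phi(U,T)=(U'-U)^{\mathsf T}\Pi\,(T'-T).$$

*(ii) If $s$ lies to the left of $X$ and $S$, then $\Delta(X\cup s,S\cup s)/\Delta(X,S)$ is nondecreasing in each entry of $X$ and of $S$.*

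Let $Z$ be the set of sign changes of $u$ in $(La,Lb)$. Let $\Sigma(x)$ be the sum of the squared lengths of the intervals into which $Z$ cuts $[La-\log L-1,\,x+1]$.

**Lemma 11.** *For large $L$, every $x\in[La,Lb-2]$ and every $\sigma\ge2$,*

$$\Sigma(x)\le A\Lambda+A\Lambda^2\sqrt{x/L-a},\tag{12}$$

$$\int(1+|z-x|)^4\,\big|e^{-(z-x)^2/\sigma^2}\big|^2\,dm(z)\ge L^{-A}e^{-3\Sigma(x)}.\tag{13}$$

**Lemma 12.** *We have $H=\rho$ on $(a,b)$. In particular, the constant in Theorem 7 is optimal on the line.*

**Lemma 13.** *Count zeros with multiplicity. Every interval of length $\Lambda$ meeting $[La,Lb]$ contains at most $A\Lambda^2$ zeros of $u$. If $x_L/L\to\xi_0\in(a,b)$, then $[x_L,x_L+\Lambda]$ contains at most $(\omega(\xi_0)/\pi+o(1))\Lambda^2$ zeros.*

These lemmas give the main result.

**Theorem 14.** *Let $p$ be a bounded density on the line that is locally Lipschitz and greater than $\tau$ on $(a,b)$, and that satisfies (11). As $\gamma\to\infty$ with $\tau$ fixed,*

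$$n_\gamma=(\kappa+o(1))\,(b-a)^{4/3}\gamma^{2/3}.$$

*For each interval $J\subset[a,b]$, the number of clusters meeting $J$ is*

$$\gamma^{2/3}\Big(\int_J\big(3\rho(\xi)/\pi^2\big)^{1/3}\,d\xi+o(1)\Big).$$

*For each fixed $\gamma$, almost surely $|n_{\gamma,N}-n_\gamma|\le1$ for all large $N$.*

For example, the standard normal density at level $\tau=p(1)$ yields asymptotically about $1.01\,\gamma^{2/3}$ clusters.

The theorem also bears on the two reductions in [1]. Each cluster contains a local maximum of $f$, so there are at least $n_\gamma$ equilibrium points. On the line, a model with $B$ nonnegative coefficients has at most $B$ clusters, by the rule of signs stated in the proof of Theorem 14. Reproducing the exact clustering therefore takes a budget of at least $n_\gamma$.

### 4.3. Finite training sets

The next result does not require $N$ to tend to infinity before $\gamma$.

**Theorem 15.** *Let $d=1$, let $p\ge p_0>0$ on an interval $J$, and let $0<\varepsilon\le1$. There is a constant $A=A(p_0,|J|,\varepsilon)$ with the following property. Suppose that $N\ge2$, $\tau\le p_0/(1+2\varepsilon)$, and*

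$$r:=A\max\{\gamma^{-2/3},(\log N)/N\}\le\gamma^{-1/2}.$$

*With probability at least $1-1/N$, every interval of length $r$ in the middle half of $J$ contains both a training point with $f\ge0$ and a point with $f<0$. Hence at least $c\min\{\gamma^{2/3},N/\log N\}$ clusters contain training points.*

## 5. Conclusion

In the regime where the one-class machine converges, its exact solution does not recover the number of clusters. On the line, one true cluster of length $\ell$ is reported as about $0.4\,\ell^{4/3}\gamma^{2/3}$ clusters, whatever its shape. By Theorem 7, lowering the threshold by any fixed amount, as in [5], reconnects every compact connected part of a true cluster in the large-sample solution once $\gamma$ is large.

Our results concern exact minimizers and exact connectivity. Early stopping or a sampled segment test may return a different count. For several true clusters, for radial densities in higher dimensions, and for joint limits of $N$ and $\gamma$, we have proved lower bounds only. We have not determined the number of components for nonradial densities in higher dimensions.

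## References

[1] T. Pham, T. Le, H. Dang. Scalable support vector clustering using budget. arXiv:1709.06444, 2017.

[2] A. Ben-Hur, D. Horn, H. Siegelmann, V. Vapnik. Support vector clustering. *JMLR* 2, 2001.

[3] B. Schölkopf, J. Platt, J. Shawe-Taylor, A. Smola, R. Williamson. Estimating the support of a high-dimensional distribution. *Neural Computation* 13, 2001.

[4] J. Lee, D. Lee. An improved cluster labeling method for support vector clustering. *IEEE TPAMI* 27, 2005.

[5] R. Vert, J.-P. Vert. Consistency and convergence rates of one-class SVMs and related algorithms. *JMLR* 7, 2006.

[6] A. Thomas, V. Feuillard, A. Gramfort. Calibration of one-class SVM for MV set estimation. arXiv:1508.07535, 2015.

[7] M. Abbott, B. Machta. A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit. *J. Stat. Phys.* 176, 2019.

[8] I M. T. H. Firdaus, L. Barletta, A. Dytso. An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel. arXiv:2612.01667, 2026.

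[9] L. Fan, J. Zou, J. Gao, J. Wang. Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel. arXiv:2612.08808, 2026.

[10] Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow. arXiv:2612.10235, 2026.

[11] Support asymptotics of the capacity-achieving input distribution for the Gaussian channel with peak and average power constraints via heat flow. arXiv:2612.25946, 2026.

[12] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* 14, 1961.

[13] I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory* 52, 2006.

[14] G. Dal Maso. *An Introduction to Γ-Convergence*. Birkhäuser, 1993.

[15] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

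[16] M. Crandall, P.-L. Lions. Viscosity solutions of Hamilton–Jacobi equations. *Trans. AMS* 277, 1983.

[17] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

## Appendix A. Proofs regarding flatness

**Proof of Lemma 1.** By (2), $G*\mu\le1$ on the support of $\mu$. This bounds the mass of any unit ball that meets the support. Since $|G(x+iy)|=G(x)e^{|y|^2/2}$, we obtain

$$\int|G(z-t)|\,d|h|(t)\le Ae^{|y|^2/2}.$$

This bounds $u$. It also justifies integrating the reproducing formula against $h$ by Fubini's theorem, which gives (3). ∎

**Proof of Lemma 2.** For a real unit vector $v$, consider $t\mapsto u(x+tv)e^{-t^2/\lambda^2}$. Its modulus is at most $Ae^{-\lambda^2/2}$ on the real axis and at most $Ae^{\lambda^2/2}$ on $\operatorname{Im}t=\lambda$. The three-lines theorem gives (4).

Inequality (5) follows from (4) for $|y|\le\lambda$, and from Lemma 1 for $|y|>\lambda$. Finally,

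$$\int G(t-x)e^{-ik\cdot(t-x)}\,dh(t)=e^{-|k|^2/2}u(x-ik).$$

By (4), this has modulus at most $Ae^{-(\lambda-|k|)^2/2}$ for $|k|\le\lambda$. Fourier inversion of $\psi$ gives (6). ∎

**Proof of Lemma 3.** Take $x_0=0$, $W=e^{-z^2/(2\Omega^4)}$ and $q=Wu$. We first show that

$$\int q\,dh\le\Omega^Ae^{-\Omega^2/2}.\tag{14}$$

By Lemma 1, the integrals of $|q|$ over $|x|>\Omega^3$ against $\mu$ and $dx$ obey this bound. On any set $B$, condition (2) gives

$$\int_Bq\,dh=-\int_Bq_-\,d\nu-\int_Bq\,dx .$$

In case 1 this is nonpositive for the ball, which proves (14).

In case 2, each covering interval satisfies

$$\int_Bq_-\,d\nu\ge(1+\varepsilon)|B|\inf_Bq_-\ge(1+\varepsilon)\Big(\int_Bq_--|B|\int_B|q'|\Big).$$

Therefore

$$\int_Bq\,dh\le-\varepsilon\int_B|q|+\frac{2\varepsilon}{15\Omega}\int_B|q'|.\tag{15}$$

Put $q_0=\|q\|_1+e^{-\Omega^2}$. The function $y\mapsto\|q(\cdot+iy)\|_1$ is log-convex by the three-lines theorem, and it is at most $e^{\Omega^2}$ at $y=\pm\Omega$. It is thus at most $q_0e^{2\Omega|y|}$ for $|y|\le\Omega$. Cauchy's formula on circles of radius $1/\Omega$ gives $\|q'\|_1\le e^2\Omega q_0$. Summing (15) and using $2e^2<15$ proves (14).

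By (3), the left side of (14) equals $\int W\,dm$. On the set $\{|x|\le\Omega^3,\ |y|\le\Omega\}$ we have $|\arg W|\le1$. By Lemma 1, the integral of $|W|\,dm$ over its complement is at most $\Omega^Ae^{-\Omega^2/2}$. Taking real parts, the unit ball of $\mathbb C^d$ has $m$-mass at most $\Omega^Ae^{-\Omega^2/2}$. The sub-mean inequality for $|u|^2$ finishes the proof. ∎

**Proof of Lemma 4.** Choose a bounded Lipschitz function $\tilde p$ that equals $p$ near $\xi_0$ and has $\inf\tilde p>\tau$. Put

$$\tilde P(x)=\tilde p(x/L)/\tau,\qquad \tilde h=\tilde P\,\mathbb 1_{\{u<0\}}-1,\qquad E=-u\tilde h=\tilde Pu_-+u .$$

Then $E\ge c|u|$, and almost everywhere

$$\partial_jE=-\tilde h\,\partial_ju+u_-\,\partial_j\tilde P .$$

The functions $h$ and $\tilde h$ differ only where $|x-x_L|\ge cL$. The integral of $|W|+|\nabla W|$ over that real region is negligible, because $L^2/(\sigma^2\Lambda^2)\to\infty$. Both $u$ and $\nabla u$ are bounded on $\mathbb R^d$.

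Applying (3) to $q=Wu$ gives $\int W\,dm=-\int WE\,dx+\mathrm{neg}$. This proves (8).

Next apply (3) to $q=\partial_j(Wu)$. Up to a negligible error, its left side is

$$\int\big(-\partial_j(WE)+Wu_-\,\partial_j\tilde P\big)\,dx=\int Wu_-\,\partial_j\tilde P\,dx .$$

On the right side we integrate by parts in $z_j$. Since $\partial_{z_j}\bar u=0$ and $\partial_{z_j}e^{-2|y|^2}=2iy_je^{-2|y|^2}$, the result is $-2i\int y_jW\,dm$. Now $|\nabla\tilde P|\le A/L$ and (8) give (9).

Inequality (7) for $M$ follows from (5), or from $M\le A\Lambda^d$ where $I=0$. It remains to attain the rate at a point $\xi_0\in D$ with $I_0=I(\xi_0)<\infty$.

Choose $x_L/L\to\xi_0$ with $|u(x_L)|=e^{-\Lambda^2(I_0+o(1))}$. By (4) and Cauchy's estimate, $|\nabla u|\le e^{-\Lambda^2(I_0-o(1))}$ within distance $1$ of $x_L$. Hence $|u|\ge|u(x_L)|/2$ on a ball of radius $e^{-o(\Lambda^2)}$. Using (8) with $\zeta_L=0$ and $\sigma=\Lambda$, we get

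$$\int|W|\,dm\ge e^{-\Lambda^2(I_0+o(1))}.$$

For a large fixed $T$, Lemma 1 allows us to discard the regions $|y|>T\Lambda$ and $|x-x_L|>\Lambda^{5/2}$. On the remainder $|W|$ is bounded, and the remainder is covered by $\Lambda^{A}$ of the windows that define $M$. One of these windows has mass at least $e^{-\Lambda^2(I_0+o(1))}$. ∎

**Proof of Lemma 5.** Decreasing $\sigma$ preserves (10), so we may assume $\sigma=o(\Lambda^2)$. Write $\omega_0=\omega(\xi_0)$, and take $W$ from Lemma 4. The measure $|W|\,dm$ has total mass at least $cM(x_L)$. We locate that mass.

First, $|W|\le e^{o(\Lambda^2)+|y|^2/\sigma^2}$, and the region $|x-x_L|>\varepsilon L$ is negligible for every fixed $\varepsilon>0$. Apply (5) with $\lambda=\Lambda\omega'$ and $\omega'$ close to $\omega_0$. It follows that, for each $\varepsilon>0$, the region

$$\big||y|-\Lambda\omega_0/2\big|>\varepsilon\Lambda$$

carries an exponentially small fraction of the mass, even after multiplication by $1+|y|$.

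Second, consider the region $|y|\le A\Lambda$. By (10), a window centered at distance $r$ from $x_L$ has weighted mass at most $AM(x_L)e^{-r^2/(4\sigma^2)}$. Summing over a grid of windows, the part with $|x-x_L|>\sigma^{3/2}\Lambda^{-1/2}$ carries a fraction at most $A(\sigma/\Lambda)^de^{-c\sigma/\Lambda}=o(1)$.

On the remaining region,

$$\arg W=\zeta_L\cdot y/\Lambda-2(x-x_L)\cdot y/\sigma^2=\zeta\cdot y/\Lambda+o(1).$$

Normalize $|W|\,dm$ to a probability measure. Along a subsequence, $y/\Lambda$ converges in law to a random vector $Y$ with $|Y|=\omega_0/2$. Inequalities (8) and (9) yield

$$\mathbb E\cos(\zeta\cdot Y)\le0,\qquad \mathbb E\big[Y\sin(\zeta\cdot Y)\big]=0 .$$

If $|\zeta|\omega_0<2\pi$, then $(\zeta\cdot Y)\sin(\zeta\cdot Y)$ is positive unless $\zeta\cdot Y=0$. The second relation forces $\zeta\cdot Y=0$ almost surely, contradicting the first.

If $d=1$, the two relations read $\cos(\zeta\omega_0/2)\le0$ and $\sin(\zeta\omega_0/2)=0$. ∎

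**Proof of Lemma 6.** We have $I=(6\pi H)^{2/3}/2$ and $H(\xi_0)>0$. With $\zeta=2\pi\nabla\theta(\xi_0)/\omega(\xi_0)$, it follows that near $\xi_0$,

$$I(\xi)\ge I(\xi_0)+\zeta\cdot(\xi-\xi_0)-B|\xi-\xi_0|^2$$

for some constant $B$. Since $I\ge0$, this holds on all of $\mathbb R^d$ after enlarging $B$.

Put $F(\xi)=\zeta\cdot(\xi-\xi_0)-(B+1)|\xi-\xi_0|^2$, and let $x_L$ maximize $M(x)e^{\Lambda^2F(x/L)}$. The function $F-I$ has its unique maximum at $\xi_0$. The last assertion of Lemma 4, together with $M\le A\Lambda^d$, gives

$$x_L/L\to\xi_0,\qquad M(x_L)\ge e^{-\Lambda^2(I(\xi_0)+o(1))}.$$

Maximality is exactly (10), with $\zeta_L=\nabla F(x_L/L)$ and $2\sigma^2=\Lambda^4/(B+1)$. Lemma 5 applies. ∎

**Proof of Theorem 7.** We use the standard comparison argument for the eikonal equation [16]. Suppose that $H(\xi_1)<kr$, where $0<k<1$ and $r<\rho(\xi_1)$. For small $\varepsilon>0$, the lower semicontinuous function

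$$H(\xi)+k\sqrt{|\xi-\xi_1|^2+\varepsilon^2}$$

is less than $kr$ at $\xi_1$ and at least $kr$ on the sphere $|\xi-\xi_1|=r$. It therefore has an interior minimum. This contradicts Lemma 6, so $H\ge\rho$.

The bound on $f$ follows from (7), because $\Lambda^2(6\pi\rho)^{2/3}/2=(3\pi\sqrt\gamma\,\rho)^{2/3}$. ∎

## Appendix B. Proofs regarding the number of clusters

**Proof of Lemma 8.** Put $\lambda=\Lambda\omega'$ and $P_0=p(\xi_0)/\tau$. Suppose that the bound fails along a subsequence of cells on which $u\ge0$. After moving $x_L$ by $O(1/\lambda)$, we may assume that the cell extends a distance $(\pi\beta+\varepsilon)/\lambda$ to each side of it, for some fixed $\varepsilon>0$.

Let $g$ be a weak-$*$ limit in $L^\infty$ of $t\mapsto1+h(x_L+t/\lambda)$. In the radial case, the rescaled spheres flatten to parallel hyperplanes, so $g$ depends only on the normal coordinate. In either case we regard $g$ as a function of one variable.

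We have $0\le g\le P_0$, and $g=0$ on $|t|<\pi\beta+\varepsilon$. By (6), the Fourier transform of $g-1$ vanishes on $(-1,1)$.

The periodic function $g_0=P_0\mathbb 1_{\{\cos t<\cos\pi\beta\}}$ has mean $1$. Hence the Fourier transform of $g-g_0$ also vanishes on $(-1,1)$. The function

$$\psi_0(t)=\frac{\cos t-\cos\pi\beta}{t^2-\pi^2\beta^2}$$

is integrable and entire of exponential type $1$. By dilation and smoothing, it is an $L^1$ limit of Schwartz functions with spectrum in $(-1,1)$. Thus $\int\psi_0(g-g_0)=0$.

The integrand vanishes on $|t|<\pi\beta$. It is nonnegative elsewhere, because $0\le g\le P_0$. Hence $g=g_0$ almost everywhere. This is impossible, since $g$ vanishes just beyond $\pi\beta$ and $g_0$ does not.

For a cell on which $u\le0$, apply the same argument to $P_0-g$, whose mean is $P_0-1$. ∎

**Proof of Theorem 9.** By Theorem 7 and Lemma 8, two consecutive cells near $L\xi$ have total length at most

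$$\frac{2\pi+o(1)}{\Lambda(6\pi\rho(\xi))^{1/3}}.$$

This holds uniformly on compact subsets of $D$, with the origin removed in the radial case. Different positive cells belong to different clusters. The number of positive cells per unit length in $\xi$ is therefore at least

$$(1-o(1))\frac{L\Lambda(6\pi\rho)^{1/3}}{2\pi}=(1-o(1))\,\gamma^{2/3}(3\rho/\pi^2)^{1/3}.\tag{16}$$

Integrating over $D$, or along a radius, gives the two bounds.

Now fix $\gamma$, and let $\mathbf w$ and $f$ belong to the problem with $dQ=p\,d\xi$. The empirical objective has the subgradient

$$\mathbf w-\frac CN\sum_i\mathbb 1_{\{f(\xi_i)<0\}}\phi(\xi_i)$$

at $\mathbf w$. It tends to zero almost surely, by the optimality conditions and the strong law in Hilbert space. Strong convexity gives convergence of the empirical minimizers to $\mathbf w$ in norm.

The decision functions therefore converge uniformly on $\mathbb R^d$ and locally uniformly on $\mathbb C^d$. In each cell counted above, and in each cell separating them, choose a point or sphere on which $f\ne0$. These finitely many signs are eventually preserved, which proves the last assertion. ∎

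**Proof of Lemma 10.** Fix tuples $X_0,S_0$ of equal length, and put $g(x,t)=\Delta(X_0\cup x,S_0\cup t)$. For $x<x'$ outside $X_0$ and $t<t'$ outside $S_0$, the Desnanot–Jacobi identity gives

$$g(x,t)g(x',t')-g(x,t')g(x',t)=\Delta(X_0,S_0)\,\Delta(X_0\cup\{x,x'\},S_0\cup\{t,t'\})>0.\tag{17}$$

Letting $x'\downarrow x$ and $t'\downarrow t$ shows that $\partial_{x_i}\partial_{s_j}\Phi\ge0$.

Translating all $k$ entries of $S$ by $t$ multiplies $\Delta(X,S)$ by

$$\exp\Big(t\sum_ix_i-t\sum_js_j-kt^2/2\Big).$$

Hence $\sum_j\partial_{x_i}\partial_{s_j}\Phi=1$. The column sums are $1$ by symmetry, so the matrix of mixed derivatives is doubly stochastic. Increasing tuples form a convex set, and integration along the segments from $U$ to $U'$ and from $T$ to $T'$ proves (i).

For (ii), take $X_0=X\setminus x_j$ and $S_0=S\setminus s_j$. By (17), the ratio in question equals

$$\frac1{\Delta(X_0,S_0)}\Big(g(s,s)-g(x_j,s)\,\frac{g(s,s_j)}{g(x_j,s_j)}\Big).$$

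The last fraction decreases in $s_j$, again by (17). The argument for $x_j$ is symmetric. ∎

**Proof of Lemma 11.** *Step 1: cell lengths.* Let $t\in(La,Lb)$ have distance $r\ge L^{1/6}$ from the endpoints. By Lemma 3, estimate (6) holds at $t$ with $\lambda=cr^{1/3}$. Use a fixed $\psi\ge0$ with $\psi(0)>0$ and spectrum in $[-\frac12,\frac12]$.

Suppose that $u$ has no sign change within $R/\lambda$ of $t$, where $1\le R\le\lambda r/2$. On that interval $h$ has one sign, and $|h|\ge cr/L$ by (11). Since $h$ is bounded and $\psi$ decays rapidly,

$$cr/L-AR^{-6}\le A\lambda e^{-\lambda^2/8}.$$

Thus $R\le A(L/r)^{1/6}$. Applying this at nearby points as well, the cell containing $t$ has length at most $AL^{1/6}r^{-1/2}$.

A sum of squared lengths is the integral of the length of the interval containing $t$. The zones within $L^{1/6}$ of the endpoints contribute $O(L^{1/3})$. Integration over the rest gives (12).

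*Step 2: a function with the signs of $h$.* By (11), $h\le0$ outside $[La,Lb]$, while $h$ and $u$ have opposite signs inside. The sign changes of $h$ are therefore $S=Z\cup E$, for some $E\subset\{La,Lb\}$.

Choose $|E|+1$ points $x_k$ in $(x,x+1)\setminus Z$, at mutual distances at least $1/4$. Let $X$ consist of these points and $Z$.

Let $\Psi(t)$ be the Gaussian determinant with rows $X$ and with columns $S$ followed by $t$. Then $|\Psi(t)|=\Delta(X,S\cup t)$, and $\Psi$ changes sign exactly at $S$. Thus $\Psi h$ has one sign. Expanding along the last column and using $u=0$ on $Z$ gives

$$\int|\Psi h|\,dt\le\sum_k|u(x_k)|\,\Delta(X\setminus x_k,S).\tag{18}$$

*Step 3: comparison of determinants.* For a finite set $Y$, put

$$V(t\mid Y)=\Delta(Y\cup t,Y\cup t)/\Delta(Y,Y).$$

This is the squared distance in $\mathcal H$ from $G(\cdot-t)$ to the span of the $G(\cdot-y)$ with $y\in Y$. In particular, $V\le1$, and

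$$|q(t)|^2\le V(t\mid Y)\,\|q\|^2\qquad\text{if }q\in\mathcal H\text{ vanishes on }Y.\tag{19}$$

Fix $k$ and a point $s$ of $J_0=[La-\log L-1,\,La-\log L]$. Put

$$X'=X\setminus x_k,\qquad U=X'\cup s,\qquad T=S\cup s,\qquad \Sigma=\Sigma(x).$$

The vector $X-U$ is nonnegative. Its nonzero entries are the successive gaps of $X\cup s$ between $s$ and $x_k$, so $\|X-U\|^2\le\Sigma$.

The vector $T-U$ has negative entries only if $La\in E$. Their absolute values are then the successive gaps from $La$ to the first point of $X'\setminus Z$. Hence $\|(T-U)_-\|^2\le\Sigma$.

A doubly stochastic matrix has nonnegative entries and operator norm $1$. Two applications of Lemma 10(i) therefore give

$$\Phi(X,T)-\Phi(U,T)\ge\Phi(X,U)-\Phi(U,U)-\Sigma,$$

$$2\Phi(X,U)\ge\Phi(X,X)+\Phi(U,U)-\Sigma .$$

Since $\Delta(X,X)/\Delta(U,U)=V(x_k\mid X')/V(s\mid X')$, we conclude that

$$|\Psi(s)|=\Delta(X,T)\ge\Delta(U,T)\,V(x_k\mid X')^{1/2}e^{-3\Sigma/2}.\tag{20}$$

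Let $Y$ be the entrywise minimum of $X'$ and $S$. Lemma 10(ii) gives

$$\Delta(U,T)\ge V(s\mid Y)\,\Delta(X',S).\tag{21}$$

*Step 4: conclusion.* By (11), $h\le-c/L$ within distance $1$ of $s$, and $h\le0$ to the left of $La$. Hence

$$u(s)\le-c/L+Ae^{-(\log L)^2/2}\le-c/L.$$

The set $Y\setminus Z$ has at most five points. Applying (19) to

$$q(z)=u(z)\,e^{-(z-s)^2/4}\prod_{t\in Y\setminus Z}(z-t)$$

and using Lemma 1 gives $V(s\mid Y)\ge L^{-A}$.

Similarly, applying (19) to

$$q_k(z)=u(z)\,e^{-(z-x)^2/\sigma^2}\prod_{l\ne k}(z-x_l)$$

gives $|u(x_k)|\le AV(x_k\mid X')^{1/2}\|q_k\|$. Combining these bounds with (20) and (21), we obtain

$$|u(x_k)|\,\Delta(X',S)\le L^Ae^{3\Sigma/2}\|q_k\|\,|\Psi(s)|\qquad(s\in J_0).$$

Average over $J_0$, where $|h|\ge c/L$, and insert the result in (18). This yields $1\le L^Ae^{3\Sigma/2}\max_k\|q_k\|$, which implies (13). ∎

**Proof of Lemma 12.** Take $x=L\xi$ and $\sigma=\Lambda$ in (13), and bound its left side using (5). We obtain

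$$I(\xi)\le3\limsup\Lambda^{-2}\Sigma(L\xi).\tag{22}$$

By (12) and its mirror image, $H$ is finite on $(a,b)$ and tends to zero at both endpoints.

The function $H$ is concave. Otherwise it would lie strictly below a chord at some point. We could then perturb the chord to an affine function $\theta$ of noninteger slope such that $H-\theta$ has an interior minimum, contrary to Lemma 6.

A concave function has a second-order expansion almost everywhere. At each such point it is touched from below by a quadratic. Lemma 6 shows that $H'$ is an odd integer almost everywhere.

Suppose that $H'\ge3$ somewhere. By concavity, $H(\xi)\ge3(\xi-a)$ on some interval $(a,a+\eta]$. Equivalently, $\omega(\xi)^3\ge18\pi(\xi-a)$ there. Put

$$\beta^*=\max\{\tau/p,\,1-\tau/p\},$$

which is less than $1$ on $(a,b)$. Use (12) up to $L(a+\eta_0)$, use Lemma 8 from there to $L(a+\eta)$, and let $\eta_0\downarrow0$. This gives

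$$\limsup\Lambda^{-2}\Sigma(L(a+\eta))\le\int_a^{a+\eta}\frac{2\pi\beta^*(\xi)}{\omega(\xi)}\,d\xi<2\pi\int_0^\eta(18\pi t)^{-1/3}\,dt .$$

By (22), $I(a+\eta)<(18\pi\eta)^{2/3}/2$. This contradicts $\omega(a+\eta)^3\ge18\pi\eta$.

Reflection excludes $H'\le-3$. Thus $H$ is concave, has slopes $\pm1$, and vanishes at both endpoints. Hence $H=\rho$. ∎

**Proof of Lemma 13.** By (12), the left side of (13) with $\sigma=2$ is at least $e^{-A\Lambda^2}$. By Lemma 1, the region $|z-x|>T\Lambda$ can be discarded for a large fixed $T$. Some point within $T\Lambda$ of $x$ therefore has $|u|\ge e^{-A\Lambda^2}$. Since $\log|u|\le A+|y|^2/2$, Jensen's formula proves the first assertion.

For the second, write $I_0=I(\xi_0)$ and $\omega_0=\omega(\xi_0)$. We first show that the rate of $M$ is attained within $O(\Lambda)$ of the prescribed point $x_L$.

By Lemma 12, we can choose $B$ so large that $I(\xi)+B|\xi-\xi_0|$ has its unique minimum at $\xi_0$. We also require that $B\omega_0/(2\pi)$ is not an integer. Let $x_L'$ maximize $M(x)e^{-B|x-x_L|/\Lambda}$. Lemma 4 gives

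$$x_L'/L\to\xi_0,\qquad M(x_L')\ge e^{-\Lambda^2(I_0+o(1))}.$$

Suppose that $r=|x_L-x_L'|$ satisfies $r/\Lambda\to\infty$ along a subsequence, say with $x_L'<x_L$. By maximality, the ratio

$$M(x)\,e^{B(x-x_L')/\Lambda}\big/M(x_L')$$

is at most $1$ for $x\le x_L$, and at most $e^{2B(x-x_L')/\Lambda}$ for $x>x_L$. Thus (10) holds at $x_L'$ with $\zeta=B$ and $\sigma^2=r\Lambda/(4B)$. This contradicts Lemma 5. Hence $r=O(\Lambda)$.

Now consider the subharmonic functions

$$v_L(z)=\Lambda^{-2}\log|u(x_L+\Lambda z)|\qquad\text{on }|\operatorname{Im}z|<\omega_0 .$$

By (4), we have locally uniformly

$$v_L\le v+o(1),\qquad v(z)=-\omega_0^2/2+\omega_0|\operatorname{Im}z| .$$

The lower bound on $M(x_L')$, together with (5) and conjugation symmetry, provides a bounded sequence $z_L$ with $\operatorname{Im}z_L\to\omega_0/2$ and $v_L(z_L)\ge-o(1)$.

We use the compactness theorem for subharmonic functions [17, Theorem 4.1.9]. A sequence that is locally bounded above, and does not tend locally uniformly to $-\infty$, has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $\tilde v$. Moreover, $\limsup v_L(z_L)\le\tilde v(z_*)$ whenever $z_L\to z_*$.

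Every such limit satisfies $\tilde v\le v$, with equality at a point of height $\omega_0/2$. The maximum principle gives $\tilde v=v$ in the upper half of the strip, and symmetry gives equality in the lower half.

Taking Laplacians, the zero-counting measures of $u(x_L+\Lambda z)$, divided by $\Lambda^2$, converge to $(\omega_0/\pi)\,dx$ on the real axis. Evaluating on $[0,1]$ proves the claim. ∎

**Proof of Theorem 14.** Every cluster is a compact interval or a point, and accounts for at least two zeros of $u$ counted with multiplicity. Cover $LJ$ by intervals of length $\Lambda$. By Lemma 13, those within $\eta L$ of the endpoints contain at most $A\eta L\Lambda+A\Lambda^2$ zeros in total.

On the remaining intervals, the second bound of Lemma 13 holds uniformly, with $\omega=(6\pi\rho)^{1/3}$ by Lemma 12. Summing and letting $\eta\downarrow0$, the number of clusters meeting $J$ is at most

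$$\frac{L\Lambda}{2\pi}\Big(\int_J(6\pi\rho)^{1/3}\,d\xi+o(1)\Big).$$

This matches the lower bound (16).

For the total count, we use the rule of signs for the Gaussian kernel [15]: the number of real zeros of $G*h$, with multiplicity, is at most the number of sign changes of $h$. Here that number is at most $|Z|+2$. Consequently,

$$|Z|/2\le n_\gamma\le|Z|/2+1,$$

and only $O(1)$ clusters miss $[a,b]$. The formula for $n_\gamma$ follows from

$$\int_a^b(3\rho/\pi^2)^{1/3}\,d\xi=\kappa(b-a)^{4/3}.$$

Finally, fix $\gamma$ and use the convergence established in the proof of Theorem 9. For large $N$, the empirical decision function has at least $|Z|$ sign changes, and its real zeros lie in a fixed compact set. By Hurwitz's theorem, there are at most $|Z|+2$ of them with multiplicity. Thus $n_{\gamma,N}$ also lies between $|Z|/2$ and $|Z|/2+1$. ∎

**Proof of Theorem 15.** Put $r_0=\max\{\gamma^{-2/3},(\log N)/N\}$. Divide $J$ into equal intervals of length between $A_1r_0$ and $2A_1r_0$. For a large constant $A_1$, Chernoff's inequality and a union bound show that, with probability at least $1-1/N$, every rescaled interval $B$ satisfies $\nu(B)\ge(1+\varepsilon)|B|$. We work on this event.

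Set $\Omega=\varepsilon/(30A_1Lr_0)$ and $\lambda=\Omega/2$. Since $r_0\ge\gamma^{-2/3}$, enlarging $A_1$ ensures that $\Omega^3\le L|J|/16$. The assumption $Ar_0\le\gamma^{-1/2}$ makes $\lambda$ as large as we wish when $A$ is large. By Lemma 3, estimate (6) holds throughout the middle three quarters of $LJ$.

Choose an even Schwartz function $\psi\ge0$ with integral $1$, with $\psi(0)>0$, and with spectrum in $[-\frac12,\frac12]$. Put $\chi(t)=\lambda\psi(\lambda t)e^{-t^2/2}$. In that region, (6) gives

$$\chi*\mu=1+o(1)\qquad(\lambda\to\infty).$$

In particular, intervals of length $1/\lambda$ there have $\mu$-mass $O(1/\lambda)$.

Let $B$ be an open interval of length $R/\lambda$ in the middle half of $LJ$. We have

$$\Big|\mathbb 1_B*\chi(t)-\mathbb 1_B(t)\int\chi\Big|=O\big((1+\lambda\operatorname{dist}(t,\partial B))^{-3}\big).$$

By the preceding mass bound and Lemma 1, the integral of the right side against $\mu$ is $O(1/\lambda)$. Integrating $\chi*\mu$ over $B$ therefore gives

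$$\mu(B)=|B|\big(1+O(1/R)+o(1)\big).$$

Choose $R$ large and then $A$ large. We obtain $0<\mu(B)<\nu(B)$ and $|B|\le Lr$. By (2), $B$ contains a training point where $u\ge0$ and a support vector, where $u\le0$. Using two disjoint intervals also shows that there are at least two support vectors.

It remains to check that, almost surely, $f'\ne0$ at each support vector whenever there are at least two. Fix the index set $F$ of coefficients in $(0,C/N)$ and the index set $F'$ of coefficients equal to $C/N$. The equations $f(\xi_j)=0$ for $j\in F$ determine the coefficients in $F$ as analytic functions of the distinct training points. Thus $f'(\xi_i)$, for $i\in F\cup F'$, is given by an analytic function on each set of configurations with a fixed ordering.

This function is not identically zero. To see this, spread the points far apart, keeping one neighbor of $\xi_i$ within $F\cup F'$ much closer to it than all the others. The coefficients in $F$ tend to $1$, and the term of that neighbor dominates the derivative. The zero set is therefore null, and there are only finitely many choices of $F$, $F'$ and $i$.

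Hence $f$ takes negative values arbitrarily close to every support vector, which completes the proof. ∎
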